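\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\KL}{d_{\mathsf{KL}}}
\newcommand{\TV}{d_{\mathsf{TV}}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\trace}{\mathsf{trace}}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\begin{document}
\title{Reconstructing Phylogenies from Unlabeled $k$-mers}
\author{Claude}
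\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inference of an evolutionary tree when each leaf sequence, of length $n$ over $q$ letters, is observed only through its $k$-mer counts. Fan, Legried and Roch proved that consistent inference is impossible for $q=2$ and fixed $k$. We determine what happens when $k$ may grow. Under the Jukes--Cantor model, consistent inference is possible if and only if $k\to\infty$. As long as $k\leq\log_qn-O(\log\log n)$, the counts are worth about $g^k$ aligned sites, however large $n$ is, where $g<q$ is the sum of the squared eigenvalues of the likelihood kernel. More precisely, the minimax rate for an evolutionary distance is $k^{-1}g^{-k/2}$, up to a factor $\sqrt{\log k}$. Once $k\geq\log_qn+O(\log\log n)$, the rate jumps to $n^{-1/2}$, the rate for aligned sequences. The lower bounds come from representing the counts as a family of unlabeled databases.
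\end{abstract}

\section{Introduction}

Aligning whole genomes is expensive, and many methods in computational biology avoid it. They replace each sequence by its \emph{$k$-mer counts}, the multiset of its subwords of length $k$, and compare these multisets directly \cite{LHW,Mash}. The counts do not record where a word occurred, so the correspondence between homologous sites is lost. How much evolutionary information survives, and how large must $k$ be?

For a concrete picture, take two related genomes and list the words of each as the rows of a table with $k$ columns. Rows from the same position are noisy copies of one another, but the rows are given in no particular order. From the two tables we wish to tell how long ago the genomes diverged. From several tables we wish to recover the tree that relates them.

Consistency has been proved for methods that first cut the sequences into many corresponding blocks and count words within each block \cite{DR,ARS}. Such methods retain positional information. Without blocks, Fan, Legried and Roch \cite{FLR} proved a negative result: for the two-state symmetric model and every \emph{fixed} $k$, there are two trees whose count distributions stay at total variation distance bounded away from one as $n\to\infty$. At the other extreme, if $k$ exceeds $(2+\varepsilon)\log_qn$, then each sequence can be assembled from its counts \cite{DFS,AMRW}, and nothing is lost. In between, particular statistics have been analyzed \cite{LHW,BHKM}. To our knowledge, it has remained open which growth rates of $k$ permit consistent reconstruction, and what accuracy an arbitrary method can reach.

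The two tables above resemble the \emph{unlabeled databases} of Paslev and Huleihel \cite{PH}. They treat the single-letter likelihood ratio as an operator $\calL$, and compute a second moment over two independent shuffles of the rows. Each cycle of the relative shuffle contributes a trace of a power of $\calL$, and the traces multiply across columns. This yields impossibility results that depend on the eigenvalues of $\calL$ and not on the number of rows. Their argument needs independent rows, whereas consecutive $k$-mers share $k-1$ letters. The overlap matters, since it is what makes assembly possible.

In this paper we carry the idea of \cite{PH} over to overlapping words, and use it to answer both questions for the Jukes--Cantor model on any alphabet. Consistent reconstruction is possible exactly when $k\to\infty$, at any speed. Below $k=\log_qn$, the counts behave like $(\trace\,\calL^2)^k$ aligned sites, and above it they behave like $n$ aligned sites. This transition occurs at half the word length needed for assembly. The main step is to regard the letters that follow a given $(k-1)$-letter word as an unlabeled database. After a truncation these databases are exactly independent, and a second moment over two shuffles applies.

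We next describe other related work and the tools we borrow. The cycle formula for the second moment goes back to Bai and Hsing \cite{BH}. It was used in \cite{JWX} to obtain sharp detection thresholds, and \cite{GWX} treats the related problem of shuffled regression. The description of a sequence by lists of successors is due to \cite{AB}, and was used in \cite{DF,KMUW}. Our use of symmetry together with the derivative of mutual information follows the area-theorem arguments of coding theory, see, e.g., \cite{Kud}. Lemma~\ref{lem:fisher} uses a discrete form of the semi-log-convexity of the heat flow, see, e.g., \cite{EL}. Our first estimator is related to the centered sum test of \cite{PH} and to mismatch kernels \cite{Les}.

\paragraph{Notation.} We write $Y_i^j=(Y_i,\ldots,Y_j)$. The vectors $Y_{-i}$ and $Y_{-ij}$ are $Y$ with the indicated coordinates removed. Mutual information is denoted by $I(\cdot\,;\cdot)$, total variation by $\TV$, and Kullback--Leibler divergence by $\KL$. A uniform average over $x$ is written $\avg_x$. For words $x,y$ of equal length, $\calL^{\otimes}(x,y)\triangleq\prod_\ell\calL(x_\ell,y_\ell)$. The positive constants $c,C,k_0$ may change between occurrences. They depend only on quantities declared fixed, and never on $n$ or $k$.

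\section{Setup and Learning Problem}

\paragraph{Setup.} Fix an alphabet $\calX$ of size $q\geq2$. Let $T$ be an unrooted binary tree with positive edge lengths and a fixed number $L\geq4$ of labeled leaves. A uniform sequence in $\calX^n$ is placed at one point of $T$ and evolves along the edges, each site being redrawn uniformly at rate one, independently of the other sites. This is the $q$-state Jukes--Cantor model. The case $q=2$ is the model of \cite{FLR}.

For $1\leq k\leq n/2$ and $Y\in\calX^n$, let $\N(Y)$ be the multiset of the words $Y_i^{i+k-1}$, $1\leq i\leq n-k+1$. We observe $\N(Y)$ for every leaf sequence $Y$, and write $\pr_T$ for the joint law of these counts.

\paragraph{Learning problem.} Fix $D>0$. In \emph{distance estimation}, $X$ and $Y$ are the sequences at two points at unknown distance $t\in[0,D]$, and $t$ is to be estimated from $\N(X)$ and $\N(Y)$. In \emph{tree reconstruction}, for $0<f\leq D/L$, let $\mathcal{T}(f)$ be the class of trees with diameter at most $D$ and all internal edges of length at least $f$. The minimax risk is
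\begin{equation}
\mathsf{R}^\star\triangleq\inf_{\hat T}\sup_{T\in\mathcal{T}(f)}\pr_T[\hat T\text{ is not the topology of }T].
\end{equation}

\begin{definition}
A sequence of parameters $(n,k,f)$ with $n\to\infty$ is admissible if $\mathsf{R}^\star\to0$ along it.
\end{definition}

We use two simple reductions. First, estimates of all leaf distances with error less than $f/2$ determine the topology, by the four-point condition \cite{Bun}. Second, $k$ may be replaced by any $k'<k$. Indeed, keeping the first $k'$ letters of each word gives the $k'$-mer counts of the first $n-k+k'\geq n/2$ sites.

\section{Main Results}

There are three regimes to consider:
\[
(\texttt{I})\ k\text{ is fixed},\qquad(\texttt{II})\ k\to\infty\text{ and }k^6q^k\leq n,\qquad(\texttt{III})\ q^k\geq n\log^{11}n.
\]
Only $O(\log\log n)$ values of $k$ lie between the last two. For two letters at distance $t$, the ratio of the joint law to the product of the marginals is the kernel
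\begin{equation}
\calL_t(x,y)\triangleq1+e^{-t}\left(q\Ind\{x=y\}-1\right).
\end{equation}
As an operator with respect to the uniform measure, it satisfies $\calL_t\circ\calL_t=\calL_{2t}$. Its eigenvalues are $1$ and $e^{-t}$, the latter with multiplicity $q-1$. Define
\begin{equation}
g(t)\triangleq\trace(\calL_t\circ\calL_t)=1+(q-1)e^{-2t}.
\end{equation}
We begin with the lower bounds. Let $\Q$ be the law of the counts of $L$ independent uniform sequences.

\begin{theorem}[Fixed word length]\label{th:fixed}
For every fixed tree $T$, and all $n$ and $k$,
\[
\KL(\pr_T\|\Q)+\KL(\Q\|\pr_T)\leq Ckq^{2k}.
\]
Hence, in regime \emph{(\texttt{I})}, $\pr_T$ and $\pr_{T'}$ are mutually contiguous for every two trees $T,T'$.
\end{theorem}

This strengthens \cite{FLR} to every alphabet and every pair of trees. The next result is our main estimate. It identifies the correct dependence on $k$.

\begin{theorem}[Information bound]\label{th:info}
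Fix $t_0\in(0,D)$. If $k\geq k_0$, $k^6q^k\leq n$, and $X,Y$ are at distance $t\in[t_0,D]$, then
\[
I(X;\N(Y))\leq Cg(t)^k\log k.
\]
\end{theorem}

\begin{theorem}[Distance lower bound]\label{th:dist}
Let $k\geq k_0$ and $k^6q^k\leq n$. For every estimator $\hat t$, even one that sees $\N(Y)$ and all of $X$, there is $t\in[0,D]$ for which
\[
\pr\left[|\hat t-t|\geq\frac{c}{k\,g(D)^{k/2}\sqrt{\log k}}\right]\geq\frac13.
\]
\end{theorem}

\begin{theorem}[Reconstruction lower bound]\label{th:tree}
Fix $\varepsilon>0$. In regime \emph{(\texttt{II})}, if $f\leq g(D)^{-(1+\varepsilon)k/2}$, then $\liminf\mathsf{R}^\star\geq2/3$.
\end{theorem}

\begin{example}[Binary sequences]
Let $q=2$ and $k=\lfloor a\log_2n\rfloor$ with $0<a<1$. Then $g(D)^k\asymp n^{\kappa}$, where $\kappa=a\log_2(1+e^{-2D})<a$. No method resolves all edges of length $n^{-\kappa/2-\varepsilon}$, although each leaf supplies about $n^a$ counts.
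\end{example}

We turn to the algorithms. For words $x,y\in\calX^k$, define the kernel and the statistic
\begin{equation}
\calK(x,y)\triangleq\big(\calL_D(x_k,y_k)-1\big)\prod_{\ell=1}^{k-1}\calL_D(x_\ell,y_\ell),\qquad
U\triangleq\frac1{n-k+1}\sum_{x\in\N(X)}\sum_{y\in\N(Y)}\calK(x,y),
\end{equation}
where the sums respect multiplicities. Centering only the last letter removes the main correlations between overlapping words. Put
\[
\gamma(t)\triangleq1+(q-1)e^{-D-t},\qquad\mu(t)\triangleq(\gamma(t)-1)\gamma(t)^{k-1},
\]
and let $\hat t_{\mathsf{sum}}$ minimize $|\mu(t)-U|$ over $[0,D]$.

\begin{theorem}[Sum estimator]\label{th:sum}
If $k^3q^k\leq n$, then for all $t\in[0,D]$ and $z>0$,
\[
\pr\left[|\hat t_{\mathsf{sum}}-t|>\frac{z}{k\,g(D)^{k/2}}\right]\leq C\left(z^{-2}+g(D)^{-k}\right).
\]
\end{theorem}

This matches Theorem~\ref{th:dist} up to the factor $\sqrt{\log k}$. In regime (\texttt{III}) one can do much better, by assembling short fragments, matching them, and correcting for the fragments that were lost.

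\begin{theorem}[Fragment estimator]\label{th:frag}
In regime \emph{(\texttt{III})}, the estimator $\hat t_{\mathsf{frag}}$ of Section~\ref{sec:frag} satisfies $\hat t_{\mathsf{frag}}-t=O_{\pr}(n^{-1/2})$, uniformly in $t\in[0,D]$.
\end{theorem}

Together, these results give the following thresholds.

\begin{corollary}\label{cor}
\begin{enumerate}
\item For fixed $f$, a sequence is admissible if and only if $k\to\infty$.
\item In regime \emph{(\texttt{II})}, it is admissible if $fk\,g(D)^{k/2}\to\infty$. It is not admissible if $f\leq g(D)^{-(1+\varepsilon)k/2}$ for a fixed $\varepsilon>0$.
\item In regime \emph{(\texttt{III})}, it is admissible if and only if $f\sqrt n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{example}[DNA sequences]
Let $q=4$, and suppose that the most distant leaves differ at a quarter of their sites on average. Then $e^{-D}=2/3$ and $g(D)=7/3$. As $k$ crosses $\log_4n$, the effective number of aligned sites jumps from about $n^{0.61}$ to $n$.
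\end{example}

\section{Proofs of Lower Bounds}

Throughout, $Y$ is uniform on $\calX^n$ and $X$ is at distance $t$ from $Y$. Let $\N^\circ$ be the multiset of the $n$ words obtained by reading $Y$ cyclically, and put $I^\circ(t)\triangleq I(X;\N^\circ)$. Since $\N(Y)$ is determined by $\N^\circ$ and the first and last $k-1$ letters of $Y$,
\begin{equation}\label{eq:cyc}
I(X;\N(Y))\leq I^\circ(t)+2k\log q.
\end{equation}
We will also use that $g(t-\tau)\leq e^{2\tau}g(t)$, and that $k\leq Cg(t)^k$ for $t\leq D$.

\subsection{Two second moment bounds}

The first bound is crude in $k$ but holds for all $n$.

\begin{lemma}\label{lem:crude}
For $t>0$, we have $I^\circ(t)\leq2kq^{2k-1}\log\frac{1}{1-e^{-2t}}$.
\end{lemma}

\begin{proof}
We first recall the computation of \cite{BH,PH}. Take $b$ i.i.d.\ pairs $(X_i,Y_i)$, and observe $X_1^b$ and the multiset $\{Y_i\}$. The likelihood ratio against independence is $\mathsf{L}=\E_\pi\prod_i\calL_t(X_i,Y_{\pi_i})$, where $\pi$ is a uniform permutation. Squaring, and integrating along each cycle $O$ of the relative permutation $\sigma$, gives under independence
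\[
\E[\mathsf{L}^2]=\E_\sigma\prod_{O}\trace\big(\calL_t^{2|O|}\big).
\]
By the cycle index formula, this is the coefficient of $z^b$ in $(1-z)^{-1}(1-ze^{-2t})^{-(q-1)}$, so it is at most $(1-e^{-2t})^{-(q-1)}$. By Jensen's inequality,
\begin{equation}\label{eq:db}
I(X_1^b;\{Y_i\})\leq\log\E[\mathsf{L}^2]\leq(q-1)\log\frac1{1-e^{-2t}}.
\end{equation}

Now split the sites greedily into at most $2k$ classes, within each of which cyclic distances are at least $k$. The chain rule, the independence of the sites and data processing give
\[
I^\circ(t)\leq\sum_{\text{classes }S}I(X_S;\N^\circ\mid Y_{S^c}).
\]
Given $Y_{S^c}$, group the sites of $S$ according to the $k-1$ letters on each side. There are at most $q^{2k-2}$ groups. Each word contains at most one site of $S$, so $\N^\circ$ depends on $Y_S$ only through the multiset of letters in each group. The groups are conditionally independent, and \eqref{eq:db} applies to each.
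\end{proof}

The second bound concerns a single letter and has the right dependence on $k$.

\begin{lemma}\label{lem:step}
Let $v_0\in\calX^{k-1}$, let $Y_1^r$ be uniform, and let $\N'$ be the $k$-mer counts of the concatenation $v_0Y_1^r$. If $k\geq k_0$ and $r\geq k^4q^k$, then for all $t\geq0$,
\[
I(X_k;\N',X_1^{k-1})\leq C\,\frac{g(t)^k+k}{r}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: independent databases.} Call the elements of $\calX^{k-1}$ states. Give each state $v$ a list $\xi_{v,1},\xi_{v,2},\ldots$ of i.i.d.\ uniform letters. Start at $v_0$. At each step, output the first unused entry in the list of the current state, and move to the state formed by the last $k-1$ letters. This generates $Y_1^r$. The words are the edges of this walk, so $\N'$ is its edge multiset.

Let $b\triangleq\lfloor r/(2q^{k-1})\rfloor\geq k^4$. Let $\calM_v$ be the multiset of the first $b$ entries in the list of $v$, let $\calM=(\calM_v)_v$, and let $\calR$ consist of all later entries. Consider the events
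\begin{itemize}
\item[$\calE_1$:] the walk leaves every state more than $b$ times;
\item[$\calE_2$:] every $\calM_v$ contains every letter between $(1-\frac1{2k})\frac bq$ and $(1+\frac1{2k})\frac bq$ times.
\end{itemize}
Split the times $k-1,\ldots,r-1$ by their residue modulo $k$. Within one class the states are i.i.d.\ uniform, and each state is expected at least $1.5b/k$ times. Chernoff bounds for these visits and for the letter counts give, since $b\geq k^4$ and $k\geq k_0$,
\begin{equation}\label{eq:bad}
\pr[\calE_1^c]+\pr[\calE_2^c]\leq kq^ke^{-cb/k}+2q^ke^{-cb/k^2}\leq q^{-2k}/b.
\end{equation}

We claim that on $\calE_1$, permuting the first $b$ entries of each list does not change $\N'$. This is the argument of \cite{AB}. Suppose the original walk leaves each $v$ exactly $d_v>b$ times and ends at $v_*$. The permutation preserves the multiset of the first $d_v$ entries, and also the last of them. Run the new walk until it needs an entry beyond these. By counting degrees, it stops at $v_*$. The unused edges then have equal in-degree and out-degree at every state, and none of them leaves $v_*$. If an unused edge leaves $v$, then the last exit of the original walk from $v$ is unused, so an unused edge also leaves its endpoint. Following last exits leads to $v_*$, a contradiction. Hence all edges are used, which proves the claim.

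It follows that $\calE_1$ is determined by $(\calM,\calR)$, and so is $\N'$ on $\calE_1$. Since $k\leq b$, the entries $\calR$ are independent of $(\calM,X_1^k)$. Therefore
\begin{equation}\label{eq:reveal}
I(X_k;\N',X_1^{k-1})\leq I(X_k;\calM,X_1^{k-1})+\pr[\calE_1^c]\log q.
\end{equation}

\emph{Step 2: reduction to a second moment.} Let $\phi_1,\ldots,\phi_{q-1}$ be orthonormal mean-zero functions on $\calX$. They are eigenfunctions of $\calL_t$, and $\phi_a^2\leq q$. Bounding $\KL$ by the $\chi^2$-divergence gives
\begin{equation}\label{eq:chi}
I(X_k;\calM,X_1^{k-1})\leq e^{-2t}\sum_a\E\Big[\E[\phi_a(Y_k)\mid\calM,X_1^{k-1}]^2\Big].
\end{equation}
Fix $\phi=\phi_a$, and for states $x,y$ define
\[
p_y\triangleq\pr[Y_1^{k-1}=y\mid\calM],\qquad\psi_y\triangleq\E[\Ind\{Y_1^{k-1}=y\}\phi(Y_k)\mid\calM],
\]
\[
H(x)\triangleq\sum_y\calL_t^\otimes(x,y)p_y,\qquad F(x)\triangleq\sum_y\calL_t^\otimes(x,y)\psi_y.
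\]
Given $\calM$, the word $X_1^{k-1}$ has density $H$ with respect to the uniform law, and the inner expectation in \eqref{eq:chi} is $F/H$. Also, given $\calM$, the walk samples from the multisets without replacement. On $\calE_2$, in each of the first $k$ steps every letter has probability between $(1-1/k)/q$ and $(1+1/k)/q$. Thus $e^{-1}\leq q^{k-1}p_y\leq e$ and $H\geq e^{-1}$ on $\calE_2$. The summand in \eqref{eq:chi} is then at most $e\,\E\avg_xF(x)^2+q\pr[\calE_2^c]$, where
\begin{equation}\label{eq:second}
\E\avg_xF(x)^2=\sum_{y,y'}\calL_{2t}^\otimes(y,y')\,\E[\psi_y\psi_{y'}].
\end{equation}
The right-hand side is an expectation over two walks, driven by independent shuffles of the same databases.

\emph{Step 3: evaluating the second moment.} The ratio $\psi_y/p_y$ is the average of $\phi$ over $\calM_y$ with fewer than $k$ entries removed. Its absolute value is at most $(|\sum_{j\leq b}\phi(\xi_{y,j})|+k\sqrt q)/(b-k)$. Using the bound on $p_y$ on $\calE_2$, and \eqref{eq:bad} on its complement, we get
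\begin{equation}\label{eq:psi}
|\E[\psi_y\psi_{y'}]|\leq\max_y\E[\psi_y^2]\leq Cq^{-2(k-1)}/b.
\end{equation}
Let $V_0(y'),\ldots,V_{k-1}(y')$ be the states visited while spelling $y'$ from $v_0$, so that $V_{k-1}(y')=y'$. Then $\psi_{y'}$ depends only on the multisets of these states, and
\[
\E[\psi_y\psi_{y'}]=\E[\Ind\{Y_1^{k-1}=y\}\,\phi(Y_k)\,\psi_{y'}].
\]
The event $\{Y_1^{k-1}=y\}$ prescribes the values of $k-1$ specified entries. On this event, $Y_k$ is a further specified entry in the list of $y$. If $y$ is none of the $V_j(y')$, this entry is independent of the other two factors, and the expectation vanishes.

It remains to sum the kernel over the pairs $y=V_j(y')$. For $j=k-1$, we have $\sum_{y'}\calL_{2t}^\otimes(y',y')=q^{k-1}g(t)^{k-1}$. For $j<k-1$, the $\ell$th letter of $V_j(y')$ is a letter of $v_0$ or one of $y'_1,\ldots,y'_{\ell-1}$. Summing over $y'_{k-1},y'_{k-2},\ldots$ in turn gives $\sum_{y'}\calL_{2t}^\otimes(V_j(y'),y')=q^{k-1}$. By \eqref{eq:psi}, the sum in \eqref{eq:second} is at most $C(g(t)^{k-1}+k)/(bq^{k-1})$. Since $bq^{k-1}\geq r/4$, the lemma follows from \eqref{eq:bad}--\eqref{eq:chi}.
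\end{proof}

\subsection{Auxiliary lemmata}

The next two lemmas hold for an arbitrary function $N$ of $Y$. Let $\nu$ be a positive law on a finite set. Suppose that the pairs $(Z_i,Y_i)$ are i.i.d., with $Z_i\sim\nu$, $Y_i$ uniform, and likelihood kernel $\Lambda(z,y)$. Given $N$, the density of $Z$ with respect to $\nu^{\otimes n}$ is
\[
u(z)=\E\Big[\prod_i\Lambda(z_i,Y_i)\,\Big|\,N\Big].
\]
Let $E_i$ denote integration of $z_i$ against $\nu$, and put
\[
A_1\triangleq\sum_iI(Z_i;N,Z_{-i}),\qquad A_2\triangleq\sum_{i\neq j}I(Z_i;Z_j\mid N,Z_{-ij}).
\]

\begin{lemma}\label{lem:flow}
Suppose that $\Lambda=1+e^{-t}(\Lambda_0-1)$ for a likelihood kernel $\Lambda_0$, and let $I(t)\triangleq I(Z;N)$. Then $I'\leq-A_1$ and $A_1'\leq-A_1-A_2$ for $t>0$. Consequently, for $0<\tau<t$,
\begin{equation}\label{eq:flow}
\int_t^\infty(A_1+A_2)\leq\frac{I(t-\tau)}{\tau}.
\end{equation}
\end{lemma}

\begin{proof}
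We have $u>0$ and $\partial_tu=\sum_j(E_ju-u)$. Hence every smooth convex functional $\Phi$ satisfies
\[
\partial_t\Phi(u)\leq\sum_j[\Phi(E_ju)-\Phi(u)].
\]
Take $\Phi(u)=\int u\log u\,\mathrm{d}\nu^{\otimes n}$ and average over $N$. This gives $I'\leq-A_1$. Next take $\Phi(u)=\int u\log(u/E_iu)\,\mathrm{d}\nu^{\otimes n}$, which is convex by the joint convexity of $\KL$, and which averages to $I(Z_i;N,Z_{-i})$. Here $\Phi(E_iu)=0$, while for $j\neq i$ the average of $\Phi(E_ju)-\Phi(u)$ is $-I(Z_i;Z_j\mid N,Z_{-ij})$. Summing over $i$ gives the second inequality. So the integral in \eqref{eq:flow} is at most $A_1(t)$. As $A_1$ is nonincreasing, $\tau A_1(t)\leq\int_{t-\tau}^tA_1\leq I(t-\tau)$.
\end{proof}

\begin{lemma}\label{lem:fisher}
Fix $\beta>0$, and suppose that $\nu\geq\beta$ and $\beta\leq\Lambda\leq1/\beta$. Let $\Lambda$, but not $\nu$, depend smoothly on a parameter $\alpha$. Suppose that $\partial_\alpha\Lambda(\cdot,y)=G\Lambda(\cdot,y)$ for all $y$, where the linear map $G$ satisfies $G1=0$, $\int Gh\,\mathrm{d}\nu=0$ and $\|Gh\|_\infty\leq\|h\|_\infty/\beta$ for all $h$. Then the Fisher information $\calJ$ of $(N,Z)$ about $\alpha$ satisfies $\calJ\leq C(A_1+A_2)$.
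\end{lemma}

\begin{proof}
The score is $\sum_ih_i$, where $h_i\triangleq G_iu/u$ and $G_i$ acts on the $i$th coordinate. The density $p$ of $Z_i$ given $(N,Z_{-i})$ is a mixture of the functions $\Lambda(\cdot,y)$, so it lies in $[\beta,1/\beta]$. Since $h_i=G(p-1)/p$, the variable $h_i$ is bounded, and Pinsker's inequality gives
\begin{equation}\label{eq:diag}
\sum_i\E[h_i^2]\leq CA_1.
\end{equation}

Now let $i\neq j$, and condition on $(N,Z_{-ij})$. The density $p$ of $(Z_i,Z_j)$ lies in $[\beta^2,\beta^{-2}]$. Denote its marginals by $p_i,p_j$, and put
\[
c_{ij}\triangleq\frac{p}{p_ip_j}-1=\frac{u\,E_iE_ju}{E_iu\,E_ju}-1,\qquad\eta\triangleq\max_{z_i,z_j}|c_{ij}|,\qquad\bar h_i\triangleq\frac{Gp_i}{p_i},\qquad\bar h_j\triangleq\frac{Gp_j}{p_j}.
\]
Then $h_i=G_ip/p=\bar h_i+O(\eta)$, and likewise for $j$. The function $\bar h_j$ depends only on $Z_j$, while $\E[h_i\mid Z_j]=0$. So $\E[h_i\bar h_j]=0$, and similarly $\E[\bar h_ih_j]=0$. Expanding $\E[(h_i-\bar h_i)(h_j-\bar h_j)]=O(\eta^2)$ now gives $\E[h_ih_j]=-\E[\bar h_i\bar h_j]+O(\eta^2)$. Moreover, $\E[\bar h_i\bar h_j/(1+c_{ij})]=0$, since this is an expectation under the product density $p_ip_j$. Therefore
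\begin{equation}\label{eq:cross}
\E[h_ih_j]=-\E\Big[\frac{\bar h_i\bar h_jc_{ij}}{1+c_{ij}}\Big]+O(\eta^2)=-\E[h_ih_jc_{ij}]+O(\eta^2).
\end{equation}
Remove the conditioning. By Pinsker's inequality, the error terms sum to $O(A_2)$.

Finally, let $\zeta_i\triangleq1/\Lambda(Z_i,Y_i)$, and write $\langle\cdot\rangle$ for expectation given $(N,Z)$. Then $\langle\zeta_i\rangle=E_iu/u$, and $\langle\zeta_i\zeta_j\rangle=E_iE_ju/u$ for $i\neq j$. Thus $c_{ij}$ is the conditional covariance of the bounded variables $\zeta_i/\langle\zeta_i\rangle$ and $\zeta_j/\langle\zeta_j\rangle$. A covariance matrix is positive semidefinite, so pointwise
\[
-\sum_{i\neq j}h_ih_jc_{ij}\leq C\sum_ih_i^2.
\]
Combining this with \eqref{eq:diag} and \eqref{eq:cross} proves the lemma.
\end{proof}

We will use Lemma~\ref{lem:fisher} through the following consequence of the Cauchy--Schwarz inequality, valid for any smooth family of positive laws on a finite set:
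\begin{equation}\label{eq:tv}
\TV(P_\alpha,P_{\alpha+\delta})^2\leq\frac\delta4\int_\alpha^{\alpha+\delta}\calJ.
\end{equation}

\subsection{Proof of Theorem~\ref{th:fixed}}

Choose $t>0$ such that $2t$ is shorter than every edge. For each leaf $a$, let $Z^a$ be the sequence on its edge at distance $2t$ from $a$. Write $u_s(\cdot\mid N)$ for the density of a sequence at distance $s$ from $Y$, given $\N(Y)=N$. By Lemma~\ref{lem:crude} and \eqref{eq:cyc}, $\E\avg(u_s\log u_s)\leq Ckq^{2k}$ for $s\geq t$.

Let $\tilde\pr$ be the joint law of all the $Z^a$ and the leaf counts $\N^a$. Let $\tilde\Q$ be the product of the law of $(Z^a)_a$ with $\Q$. The leaves are independent given $(Z^a)_a$, so
\[
\frac{\mathrm{d}\tilde\pr}{\mathrm{d}\tilde\Q}=\prod_au_{2t}(Z^a\mid\N^a).
\]
This gives $\KL(\tilde\pr\|\tilde\Q)\leq Ckq^{2k}$.

For the other direction we use reverse hypercontractivity \cite{MOS}. It states that, for every positive $h$ on $\calX^n$ and $p=1-e^{-t}$,
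\[
\avg\log(\calL_t^{\otimes}h)\geq p^{-1}\log\avg(h^p).
\]
Take $h=u_t$, so that $\calL_t^\otimes h=u_{2t}$. By Jensen's inequality, $\log\avg(h^p)\geq(p-1)\avg(h\log h)$. Hence $-\avg\log u_{2t}\leq\avg(u_t\log u_t)/(e^t-1)$, and so $\KL(\tilde\Q\|\tilde\pr)\leq Ckq^{2k}$. Data processing gives the stated bound. Contiguity follows from the inequality $P(E)\log(1/Q(E))\leq\KL(P\|Q)+\log2$. \qed

\subsection{Proof of Theorem~\ref{th:info}}

Let $m\triangleq\lceil n/k^2\rceil\geq k^4q^k$. We control the first $n-m$ sites by Lemma~\ref{lem:step}, and the last $m$ by symmetry.

Let $2k\leq i\leq n-m$, and let $\N'$ be the multiset of the $r=n-i+k$ words that end at the sites $i-k+1,\ldots,n$. The starting state and the edge multiset of a walk determine its final state. Hence $Y_1^{i-k}$ and $\N'$ determine $\N^\circ$. By the independence of the sites, data processing and Lemma~\ref{lem:step},
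\[
I(X_i;\N^\circ\mid X_1^{i-1})\leq I(X_i;\N',X_{i-k+1}^{i-1}\mid Y_1^{i-k})\leq\frac{Cg(t)^k}{n-i+k},\qquad t\leq D.
\]
Each $i<2k$ contributes at most $\log q$. Summing over $i$ gives
\[
I(X_1^{n-m};\N^\circ)\leq B(t)\triangleq Cg(t)^k\log k.
\]

For $i>n-m$, we use Lemma~\ref{lem:flow} with $Z=X$ and $N=\N^\circ$. Since $\N^\circ$ is invariant under rotations,
\[
I(X_i;\N^\circ\mid X_1^{i-1})\leq I(X_i;\N^\circ,X_{-i})=\frac{A_1}{n}\leq-\frac1n\frac{\mathrm{d}I^\circ}{\mathrm{d}t}.
\]
As $m/n\leq2/k^2$, the chain rule yields
\[
I^\circ(t)\leq B(t)-\frac2{k^2}\frac{\mathrm{d}I^\circ}{\mathrm{d}t},\qquad0<t\leq D.
\]
The function $B$ is decreasing, so integrating from $t'<t$ gives
\[
I^\circ(t)\leq B(t')+I^\circ(t')\,e^{-k^2(t-t')/2}.
\]
Choose $t'=t-6(\log q)/k$, which is at least $t_0/2$ for $k\geq k_0$. Then $B(t')\leq q^{12}B(t)$. By Lemma~\ref{lem:crude}, the second term is at most $Ckq^{2k}q^{-3k}\leq C$. Now apply \eqref{eq:cyc}. \qed

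\subsection{Proof of Theorem~\ref{th:dist}}

Apply Lemma~\ref{lem:fisher} with $N=\N(Y)$, $Z=X$, $\alpha=t$ and $Gh=\avg h-h$. Together with \eqref{eq:flow} for $\tau=1/k$, and Theorem~\ref{th:info}, it gives
\[
\int_{D-1/k}^D\calJ\,\mathrm{d}t\leq Ck\,I(D-2/k)\leq Ck\,g(D)^k\log k.
\]
For $\delta\leq1/k$, this interval contains at least $1/(2k\delta)$ non-overlapping intervals of length $\delta$. On one of them, the integral is at most $C\delta k^2g(D)^k\log k$. Take $\delta=c/(k\,g(D)^{k/2}\sqrt{\log k})$ with $c$ small. By \eqref{eq:tv}, the laws of $(\N(Y),X)$ at the two endpoints are within total variation $1/3$. At one of the endpoints, any estimator therefore errs by at least $\delta/2$ with probability at least $1/3$. \qed

\subsection{Proof of Theorem~\ref{th:tree}}\label{sec:tree}

Fix $s\in(0,D/4)$ so small that $D'\triangleq D-2s$ satisfies $g(D')<g(D)^{1+\varepsilon}$. Take a star with three branches of length $s$, ending at $a_1,a_2,a_3$. Attach a further leaf, with sequence $Y$, by an edge of length $t\in[D'-1/k,D']$. The point of attachment lies on the branch of $a_1$, at distance $\alpha\in[0,s/2]$ from the center. We give the observer $N=\N(Y)$ and the complete sequences at $a_1,a_2,a_3$.

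Let $Z_i\in\calX^3$ be the three letters at site $i$. Their law $\nu$ is positive and does not depend on $(t,\alpha)$. If $P_\alpha(\cdot\mid z)$ is the conditional law of the letter at the point of attachment, then
\[
\Lambda(z,y)=1+e^{-t}\big(qP_\alpha(y\mid z)-1\big)\in[1-e^{-t},q].
\]
This has the form required by Lemma~\ref{lem:flow}. By data processing and Theorem~\ref{th:info}, $I(Z;N)\leq Cg(t)^k\log k$ for every $\alpha$ and every $t\in[D'/2,D']$.

The derivative $\dot\Lambda\triangleq\partial_\alpha\Lambda$ is bounded and has mean zero in each argument. Define
\[
(Gh)(z)\triangleq e^{t+s-\alpha}\sum_{z'}\nu(z')\,\dot\Lambda(z,z'_1)\,h(z'),
\]
where $z_1'$ is the letter at $a_1$. Then $G1=0$ and $\int Gh\,\mathrm{d}\nu=0$. The distance from $Y$ to $a_1$ is $t+s-\alpha$, and every mean-zero function is an eigenfunction of $\calL_{t+s-\alpha}$ with eigenvalue $e^{-(t+s-\alpha)}$. Hence $G\Lambda(\cdot,y)=\dot\Lambda(\cdot,y)$, and Lemma~\ref{lem:fisher} applies. With \eqref{eq:flow}, the Fisher information about $\alpha$ satisfies
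\[
\int_{D'-1/k}^{D'}\calJ(t,\alpha)\,\mathrm{d}t\leq Ck\,g(D')^k\log k\qquad\text{for every }\alpha.
\]
By Fubini's theorem, some $t$ has $\int_0^f\calJ(t,\alpha)\,\mathrm{d}\alpha\leq Cfk^2g(D')^k\log k$. For this $t$, \eqref{eq:tv} bounds the squared total variation between $\alpha=0$ and $\alpha=f$ by $Cf^2k^2g(D')^k\log k=o(1)$.

By symmetry, the same holds when the leaf is attached to the branch of $a_2$ or of $a_3$. If $L>4$, hang from $a_3$ a fixed binary subtree with $L-3$ leaves and depth at most $s/2$. The observer can simulate its sequences. For large $k$ we obtain three trees in $\mathcal{T}(f)$, with distinct topologies, whose laws are within total variation $o(1)$. Thus $\mathsf{R}^\star\geq2/3-o(1)$. \qed

\section{Proofs of Upper Bounds}

\subsection{Proof of Theorem~\ref{th:sum}}

Write $g=g(D)$, $\gamma=\gamma(t)\geq g$ and $M=n-k+1\geq n/2$. For $k\leq i,j\leq n$, let $\calK_{ij}\triangleq\calK(X_{i-k+1}^i,Y_{j-k+1}^j)$. Since $\E\calL_D(X_1,Y_1)=\gamma$ and $0\leq\calL_D\leq q$,
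\[
\E\calK_{ii}=\mu(t),\qquad\E\calK_{ii}^2\leq q^{k+1}\gamma^k.
\]
If $i\neq j$, the site $\max(i,j)$ enters $\calK_{ij}$ only through one letter in the centered factor, so $\E\calK_{ij}=0$. Integrating out the sites from right to left in the same way gives $\E\calK_{ij}^2=(g-1)g^{k-1}$. In particular, $\E U=\mu(t)$.

To bound the covariance of $\calK_{ij}$ and $\calK_{i'j'}$, consider the intersection graph of the four windows of $k$ sites that end at $i,j,i',j'$. There are four cases.
\begin{enumerate}
\item Some window is isolated. Integrating out its last site shows that the covariance is zero.
\item The components are $\{i,j\}$ and $\{i',j'\}$. The two variables are independent.
\item The components are $\{i,i'\},\{j,j'\}$ or $\{i,j'\},\{j,i'\}$. Both means are zero. If the two indices in a component differ, integrating out the larger one gives zero. This leaves at most $2M^2$ terms, each at most $g^k$.
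\item The graph is connected. There are at most $CMk^3$ such terms, each at most $q^{k+1}\gamma^k$ by the Cauchy--Schwarz inequality.
\end{enumerate}
Therefore
\[
\Var(U)\leq2g^k+Ck^3q^k\gamma^k/M\leq C\gamma^k.
\]
Since $\mu(t)\geq c\gamma^k$, we get $\Var(U/\mu(t))\leq Cg^{-k}$. Moreover, $-(\log\mu)'=1+(k-1)(\gamma-1)/\gamma\geq ck$ on $[0,D]$. So whenever $|U/\mu(t)-1|\leq1/2$, we have $|\hat t_{\mathsf{sum}}-t|\leq C|U/\mu(t)-1|/k$. Chebyshev's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:frag}}\label{sec:frag}

By reducing $k$ to $\lceil2\log_qn\rceil$ if it is larger, we may assume that $k=O(\log n)$. Let $K\triangleq\lceil\log^2n\rceil$. Call a word of length $K$ a \emph{fragment} of $X$ if all its $k$-letter subwords are in $\N(X)$, and each of its $(k-1)$-letter subwords is a prefix of at most one element of $\N(X)$ and a suffix of at most one, counted with multiplicity. Match a fragment of $X$ with a fragment of $Y$ if they agree in at least a fraction $\frac1q+\frac12(1-\frac1q)e^{-D}$ of their letters. Let $\hat V$ be the number of matched pairs whose first letters agree. It is a function of the counts.

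Call a site $i\leq n-K+1$ \emph{good} if no $(k-1)$-letter subword of $X_i^{i+K-1}$ is repeated in $X$, and the same holds for $Y$. Define
\[
V\triangleq\sum_{i\text{ good}}\Ind\{X_i=Y_i\},\qquad W\triangleq\sum_{i\leq n-K+1}\Ind\{X_i=Y_i\}-V,\qquad v(t)\triangleq\E_tV.
\]
The estimator $\hat t_{\mathsf{frag}}$ minimizes $|v(t)-\hat V|$ over $[0,D]$. All estimates below are uniform in $t\in[0,D]$.

We first show that $\hat V=V$ with probability $1-o(1)$. With this probability, the first and last $(k-1)$-letter words of $X$ differ. The number of occurrences of a $(k-1)$-letter word is then the larger of its prefix and suffix counts. It follows that consecutive $k$-mers of a fragment occupy consecutive positions in $X$. So the fragments are exactly the windows $X_i^{i+K-1}$ that contain no repeated $(k-1)$-letter word, and the same holds for $Y$. For $i\neq j$, the indicators $\Ind\{X_{i+\ell}=Y_{j+\ell}\}$, $0\leq\ell<K$, are i.i.d.\ with mean $1/q$, because each involves a site to the right of all those used before. For $i=j$ they are i.i.d.\ with mean $\frac1q+(1-\frac1q)e^{-t}$. By Hoeffding's inequality, except with probability $n^2e^{-cK}=o(1)$, two fragments are matched exactly when they start at the same site.

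Next we control $W$. For a uniform sequence, let $\rho_j$ be the number of other occurrences of the $(k-1)$-letter word at position $j$. Two words at distinct positions are equal with probability $q^{-(k-1)}$, even if they overlap. Split $\rho_j$ into at most $2k$ overlapping terms and $k$ binomial sums, the latter by residue modulo $k$. Minkowski's inequality gives $\E\rho_j^2\leq Ck^2nq^{-k}$.

Suppose that $(X',Y')$ differs from $(X,Y)$ only at site $\ell$, and that each of the four sequences is uniform. Let $R$ be the sum of $\rho_j$ over $|j-\ell|\leq K$ and over the four sequences. A site can be good for only one of the two pairs only if its window contains one word of a repeated pair in which some word covers $\ell$. Each repeated pair affects at most $2K$ sites. The term $i=\ell$ contributes to $W$ or $W'$ only if $R\geq1$. Hence $|W-W'|\leq(2K+1)R$, and
\begin{equation}\label{eq:W}
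\E(W-W')^2\leq CK^4k^2nq^{-k}\leq C/\log n.
\end{equation}
By the Efron--Stein inequality, $\Var(W)=o(n)$. Also, $\frac{\mathrm{d}}{\mathrm{d}t}\E_tW$ is the sum over $\ell$ of the expected change in $W$ when $Y_\ell$ is redrawn uniformly. By \eqref{eq:W}, it is $o(n)$ as well. Since $V+W$ is binomial, we conclude that
\[
\Var(V)=O(n),\qquad v'(t)=-(1+o(1))\,n\,(1-1/q)\,e^{-t}.
\]
The theorem follows from Chebyshev's inequality. \qed

\subsection{Proof of Corollary~\ref{cor}}

If $k\not\to\infty$, then $k$ is constant along a subsequence, and Theorem~\ref{th:fixed}, applied to two trees with different topologies, rules out admissibility. If $k\to\infty$, reduce it to $\min\{k,\lfloor\frac12\log_qn\rfloor\}$, and apply Theorem~\ref{th:sum} and the four-point condition. This proves the first part. The second part follows from Theorems~\ref{th:tree} and~\ref{th:sum}.

Sufficiency in the third part follows from Theorem~\ref{th:frag}. Necessity is the usual bound for aligned sequences \cite{SS}. Indeed, if $f=O(n^{-1/2})$ along a subsequence, consider the trees of Section~\ref{sec:tree} with $s$ and $t$ fixed. The single-site law is positive and smooth in $\alpha$. So both divergences between the laws of the complete sequences at $\alpha=f$ and $\alpha=0$ are $O(nf^2)=O(1)$. The three topologies therefore give mutually contiguous laws. \qed

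\section{Conclusions and Outlook}

We showed that $k$-mer counts determine a phylogeny consistently if and only if $k\to\infty$, and we found the attainable accuracy on both sides of $k=\log_qn$. Below this point, the accuracy is governed by the same spectral quantity as for unlabeled databases with independent rows. Several questions remain.
\begin{enumerate}
\item Our bounds for distance estimation differ by $\sqrt{\log k}$. We expect that the factor $\log k$ in Theorem~\ref{th:info} can be removed.
\item We did not determine the rate in the window of width $O(\log\log n)$ between regimes (\texttt{II}) and (\texttt{III}).
\item With unequal letter frequencies, rare words become unique earlier than common ones, which may change the shape of the transition. Models with insertions and deletions are also open.
\end{enumerate}

\end{document}
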